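# Load-Distance Balancing in the Plane: Breaking the Factor of Two for Linear Congestion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider assigning users to geographically dispersed servers, where a user's delay is its distance from its server plus a congestion delay that grows with the server's load. The goal is to minimize the maximum delay. The best known approximation ratio for this *load-distance balancing* problem is 2. We improve it in the Euclidean plane. For identical servers with linear congestion, we give a deterministic polynomial-time $(11/7+\varepsilon)$-approximation, for every fixed $\varepsilon>0$. The ratio is $3/2+\varepsilon$ unless the optimum lies in one short interval, and we show that any ratio below $3/2$ is NP-hard. For heterogeneous linear servers, the cost is at most $3/2+\varepsilon$ times the optimum, plus half the largest delay that one user adds to a server. Some restriction on congestion is necessary: for identical convex functions, any ratio below 2 is NP-hard even in the plane.

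## 1 Introduction

Networked services are often delivered from many locations, such as the gateways of a wireless mesh network. A user of such a service waits for two reasons: its traffic must travel to a server, and it must share that server with others. The nearest server may be crowded, and an idle one may be far away. Bortnikov, Cidon and Keidar [3] formalized this tradeoff as *load-distance balancing* (`LDB`), the problem of minimizing the largest sum of the two delays (Section 3).

Their algorithm, `BFlow`, bounds each delay separately by the optimum, and is therefore a 2-approximation. Their distributed protocol, `Ripple`, inherits this factor. For arbitrary distances and congestion functions, the factor cannot be improved unless P = NP [5]. However, the networks that motivate the problem have more structure. In the case study of [3], users and servers lie in the plane, network delay is proportional to distance, and all servers have the same linear congestion function. To our knowledge, no ratio below 2 was known even in this setting.

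We present an algorithm for the plane, called `Stitch` (Section 4). For identical linear servers, its ratio is $11/7+\varepsilon$. The ratio drops to $3/2+\varepsilon$ unless the optimum, net of the fixed service time, is between $10/3$ and $4$ times the delay that one user adds. In particular, $3/2+\varepsilon$ holds whenever there are at least four users per server. For heterogeneous linear servers, we obtain $3/2+\varepsilon$ with an additive term. For polynomial congestion of bounded degree, we obtain $3/2+\varepsilon$ provided that every server can hold a sufficiently large constant number of users. The algorithm can serve as `Ripple`'s local procedure (Section 5).

Two lower bounds in the plane complement these results (Appendix A). For the congestion function $\delta(L)=L$, any ratio below $3/2$ is NP-hard. For $\delta(L)=\max(L-1,0)$, any ratio below 2 is NP-hard. Thus, for identical linear servers, the threshold is exactly $3/2$ outside the exceptional interval, and between $3/2$ and $11/7$ overall. We do not close the remaining gap. The exponent in the running time grows quickly with $1/\varepsilon$, so our contribution concerns approximability rather than practical speed.

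## 2 Related Work

The closest work is the report [3], its conference version [4], and the study by Bortnikov, Khuller, Li, Mansour and Naor [5]. The last of these shows that 2 is the best possible ratio for general distances, and gives an exact algorithm for users and servers on a line. To our knowledge, its bound of $5/3$ is the strongest previous hardness result for metric distances. Our second lower bound raises this to 2, already in the plane.

Cutting the plane into strips and solving each by dynamic programming goes back to Baker [2] and to Hochbaum and Maass [8]. Their shifting argument averages the loss at the borders over the whole instance. A min-max objective does not allow this, since one bad border determines the cost. We instead let the strips overlap, and reconcile their solutions inside the overlap.

The reconciliation uses a known principle: spare capacity confines the effect of a local change to logarithmic distance. Assadi, Bernstein and Langley [1, Lemma 3.1] use it to find short augmenting paths in distributed load balancing, and trace it to work on online load balancing. Lemma 3 adapts their growth argument to a process in which the servers' capacities and permitted users change.

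Our reduction follows the usual practice of laying chains of points along a planar drawing, as Feder and Greene [7] did for clustering.

## 3 Problem Definition and System Model

### 3.1 The Min-Max Delay Assignment Problem

We are given a set $U$ of $n$ users and a set $S$ of $k$ servers, located at rational points of the plane. Several of them may share a point. The network delay $D(u,s)$ is the Euclidean distance. Each server $s$ has a non-negative, non-decreasing congestion function $\delta_s$. The cost of an assignment $\lambda:U\to S$ is

$$\max_{u\in U}\Big(D(u,\lambda(u))+\delta_{\lambda(u)}\big(|\lambda^{-1}(\lambda(u))|\big)\Big).$$

We denote the minimum cost by $\mathrm{OPT}$. The cost of assigning a subset of the users is defined in the same way. Removing users never increases the cost.

### 3.2 Congestion Models

We study three models, all with non-negative rational coefficients.

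- **Identical linear:** $\delta_s(L)=aL+b$ for all $s$, where $a>0$.
- **Linear:** $\delta_s(L)=a_sL+b_s$. We write $a_{\max}$ and $a_{\min}$ for the extreme slopes.
- **Polynomial:** every $\delta_s$ is a polynomial of degree at most $d$, where $d$ is fixed.

A constant factor in the network delay can be absorbed by scaling the plane. Hence, the first model includes the case study of [3].

## 4 Stitch: a Centralized Algorithm for the Plane

### 4.1 Overview

`Stitch` covers the plane with overlapping vertical strips of width $O(\mathrm{OPT}\cdot\log n)$. It sets aside a small fraction of the users, and assigns the rest almost optimally within each strip. The difficulty is that two strips may treat their common users very differently. A server may hold many nearby users in one solution, and a few distant users in the other.

Averaging the two solutions explains the ratio. Suppose that both have cost $T$, and that $\delta(L)=L$. A server with loads $p\ge q\ge1$ in the two solutions only serves users within distance $T-q$. In the average, its delay is at most $T-q+(p+q)/2\le 3T/2$.

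It remains to pass from the left solution to the average, and from the average to the right solution. We give the average slightly more capacity than it needs. We then *freeze* the servers near the two borders of the overlap, making them follow the respective solutions. This may force other servers to freeze as well. The spare capacity stops the cascade within logarithmic distance, so the two fronts never meet.

### 4.2 Detailed Description

The algorithm uses a constant $\tau\le1/4$, where $1/\tau$ is an integer that depends only on $\varepsilon$ and $d$. Let $\gamma=\tau/12$, and let $h$ be the least integer such that $(1+\gamma)^h>n$.

In the identical linear model, we first subtract $b$ from all delays and scale by $1/a$, so that $\delta_s(L)=L$. A ratio proved after this normalization also holds before it. If now $\mathrm{OPT}<2$, then an optimal assignment is one-to-one, and bottleneck matching finds one. The algorithm keeps the best one-to-one assignment, if any exists, as a candidate output. In this model we therefore assume from now on that $\mathrm{OPT}\ge2$.

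**Step 1 - guessing and rounding.** Run `BFlow`, and stop if its cost is zero. Otherwise, its cost yields $O(1/\tau)$ rational guesses $G$, one of which satisfies $\mathrm{OPT}\le G\le(1+\tau)\mathrm{OPT}$. The algorithm tries all of them, discards those for which a step fails, and returns the cheapest candidate. We describe the run with the correct guess.

Move every user and server to the nearest point of a square grid with spacing $\tau G$. Each distance changes by at most $2\tau G$. The rounded instance therefore has an assignment of cost at most $T=(1+2\tau)G$, and

$$\mathrm{OPT}\le T\le(1+4\tau)\mathrm{OPT}. \tag{1}$$

The remaining steps work with the rounded instance. We call a grid point a *site*. At a site $v$ with $n_v$ users, we designate $\lceil(1-\gamma)n_v\rceil$ of them as *core* users.

**Step 2 - solving the strips.** Let $W=8T(h+2)$. *Band* $j$ is the region with horizontal coordinate in $[jW,(j+1)W)$. *Strip* $j$ is the union of bands $j-1$ and $j$. For each strip $j$ that contains users, compute an assignment $\sigma_j$ of its core users with cost at most $T$ (Lemma 1). All servers are available to every strip.

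**The blending procedure.** The next two steps use a procedure `Blend`. Its input is a band or a strip, two assignments $\sigma,\sigma'$ of its core users with cost at most $T$, and a vertical line $\ell$.

Let $p_s$ and $q_s$ be the loads of $s$ under $\sigma$ and $\sigma'$. Servers with $p_s=q_s=0$ are ignored. Let $m_s$ be the smallest positive value among $p_s,q_s$, and let $M_s=\max(p_s,q_s)$. Every core user $u$ has two *ends*: its first end is at $\sigma(u)$, and its second end is at $\sigma'(u)$. Server $s$ thus has $p_s+q_s$ ends.

The procedure gives each server an integer capacity $c_s\ge1$, which the server distributes as fractional *offers* to ends. An offer to an end counts as an offer to its user. For every user $u$ of the region, core or not, $N(u)$ is the set of servers that make a positive offer to some core user at $u$'s site. The output consists of the capacities $c_s$ and the sets $N(u)$.

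*Regular rule.* Set $c_s=\lceil(1+\tau)(p_s+q_s)/2\rceil$, and divide it equally among the ends at $s$.

*Pairing rule.* This rule replaces the regular one only in the identical linear model. Write $T=M+x$, where $M=\lfloor T\rfloor\ge2$. The rule applies when $M$ is odd, $M<1/(2\tau)$, and either $M\ge5$ or $x<1/2$. Its purpose is to avoid rounding $M/2$ upward.

Call $s$ *tight* if $\{p_s,q_s\}=\{1,M\}$. Its $M$ ends from one assignment are *heavy*, and its single end from the other is *light*. Join two tight servers if some user has heavy ends at both, and choose a maximal matching in this graph. Every matched pair has one server with $(p_s,q_s)=(M,1)$ and one with $(p_s,q_s)=(1,M)$. Fix a user $z$ that joins them. If $z$ is strictly to the left of $\ell$, then the $(M,1)$ server is *short-range* and the other is *long-range*. Otherwise, the roles are reversed. With $\theta=1/(2M+2)$, the capacities and offers are as follows.

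| Server | Capacity $c_s$ | Offers |
|---|---|---|
| not tight | $m_s+(M-1)/2$ | equal shares to its own ends |
| tight, unmatched | $(M+1)/2$ | $\frac12-\frac1{8M}$ to each of its heavy ends, and $\frac58$ to its light end |
| short-range | $M$ | $\frac12$ to each of the pair's $2M$ heavy ends |
| long-range | $2$ | $\theta$ to each of the pair's heavy ends, and $\frac12+\theta$ to each of its two light ends |

In every row, the offers sum to the capacity.

**Step 3 - extending the strip solutions.** Apply `Blend` to strip $j$ with $\sigma=\sigma'=\sigma_j$ and any $\ell$. By max-flow, find an assignment $\hat\sigma_j$ of *all* the strip's users such that $\hat\sigma_j(u)\in N(u)$ and the capacities are respected.

**Step 4 - stitching.** For each band $j$ that contains users, apply `Blend` to the restrictions of $\sigma_j$ and $\sigma_{j+1}$ to the band, taking $\ell$ to be its middle line. Give every user $u$ of the band a *default* server $\mu(u)$:

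- if $u$ is more than $T$ to the left of $\ell$, then $\mu(u)=\hat\sigma_j(u)$;
- if $u$ is more than $T$ to the right of $\ell$, then $\mu(u)=\hat\sigma_{j+1}(u)$;
- otherwise, $\mu(u)$ is any member of $N(u)$.

The band maintains its own set $F$ of frozen servers. Initially $F=F_0$, the set of non-ignored servers whose horizontal coordinate is outside the open interval $(jW+2T,\,(j+1)W-2T)$. A user is *free* if $\mu(u)\notin F$. Repeat the following:

1. Compute a maximum partial assignment of the free users, in which $u$ may use the servers in $N(u)\setminus F$, and $s$ takes at most $c_s$ users.
2. If all free users are assigned, send every other user of the band to its default server, and stop.
3. Otherwise, search from an unassigned free user. From a user $u$, go to all servers in $N(u)\setminus F$. From a server, go to all users assigned to it. Add all the reached servers to $F$.

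The candidate output is the union of the bands' assignments.

### 4.3 Approximation Guarantees

**Theorem 1** *Fix $\varepsilon>0$ and $d$. On instances in the Euclidean plane, `Stitch` runs in deterministic polynomial time and has the following guarantees.*

1. *In the identical linear model, its cost is at most $(11/7+\varepsilon)\mathrm{OPT}$. Its cost is at most $(3/2+\varepsilon)\mathrm{OPT}$ unless $10a/3<\mathrm{OPT}-b<4a$.*
2. *In the linear model, its cost is at most $(3/2+\varepsilon)\mathrm{OPT}+a_{\max}/2$.*
3. *In the polynomial model, its cost is at most $(3/2+\varepsilon)\mathrm{OPT}$, provided that $\delta_s(L_0)\le\mathrm{OPT}$ for all $s$. Here $L_0$ depends only on $\varepsilon$ and $d$.*

The proof appears in Appendix B. Part 2 gives a ratio below 2 whenever the slopes are within a constant factor of each other.

**Corollary 1** *Fix $\varepsilon>0$ and $\rho\ge1$. Planar instances of the linear model with $a_{\max}\le\rho\,a_{\min}$ admit a polynomial-time $\big(2-\frac1{2+\rho}+\varepsilon\big)$-approximation.*

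**Proof:** If $a_{\min}\le\mathrm{OPT}/(2+\rho)$, then part 2 gives the ratio $\frac32+\frac{\rho}{2(2+\rho)}+\varepsilon=2-\frac1{2+\rho}+\varepsilon$.

Otherwise, we use a variant of `BFlow`. The optimum is one of the at most $n^2k$ values $D(u,s)+\delta_s(L)$. For each such value $t$, permit $u$ to use $s$ if $D(u,s)\le t-\delta_s(1)$, and permit the loads $L$ with $\delta_s(L)\le t$. For $t=\mathrm{OPT}$, max-flow finds an assignment, and its cost is at most $2\,\mathrm{OPT}-a_{\min}<\big(2-\frac1{2+\rho}\big)\mathrm{OPT}$. We return the best assignment found by either method. □

## 5 Distributed Min-Max Delay Assignment

`Ripple` is parametrized by a centralized procedure with ratio $r$ and by a slack $\varepsilon'$. By [3, Appendix B, Theorem 2], its communication stops within $k$ rounds, and its final cost is at most $(1+\varepsilon')\,r\cdot\mathrm{OPT}$. Every sub-instance of a planar identical linear instance is of the same kind. Using `Stitch` as the procedure therefore gives the following.

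**Corollary 2** *For planar instances with identical linear servers and every fixed $\alpha>11/7$, `Ripple` with `Stitch` computes an $\alpha$-approximation within $k$ rounds, using polynomial-time local computation.*

With `BFlow` as the procedure, this guarantee was available only for $\alpha\ge2$.

## 6 Conclusion

We showed that in the plane, the approximability of load-distance balancing depends on the congestion function. For general functions, the ratio 2 of `BFlow` is optimal unless P = NP. For identical linear functions, the threshold lies between $3/2$ and $11/7$, and it equals $3/2$ outside one interval of optimal values. The exact threshold within that interval remains open. Our hard instances have small loads, so a ratio below $3/2$ may be possible when all loads are large. We also do not know whether linear servers with arbitrarily different slopes admit a constant ratio below 2.

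## A Hardness of Approximation in the Plane

We use two known results. First, satisfiability is NP-complete for CNF formulas with a planar variable-clause incidence graph, in which each clause has two or three literals, and each variable occurs twice with one sign and once with the other [6]. By renaming, we assume that the single occurrence is negative. Second, a planar graph of maximum degree at most four can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths [9].

**Theorem 2** *Consider `LDB` in the Euclidean plane with identical servers. For $\delta(L)=L$, it is NP-hard to distinguish $\mathrm{OPT}=2$ from $\mathrm{OPT}\ge3$. For $\delta(L)=\max(L-1,0)$, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\ge2$.*

**Proof:** Changing the first function to the second reduces the cost of every assignment by exactly one. It therefore suffices to consider $\delta(L)=L$.

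Draw the incidence graph of a formula as above, and scale the drawing by 12. Put two users at each variable point, and one user at each clause point. Number the interior lattice points of every edge $1,2,\ldots$, starting from the variable. On a positive edge, put one server at each odd position and one user at each even position. On a negative edge, do the same from position 5 onward, and fill the first four positions as follows.

| Position | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Servers | 2 | 1 | 0 | 1 |
| Users | 0 | 2 | 1 | 1 |

We call the server at position 2 the *switch*. The last interior point of every edge holds a server, adjacent to the clause point. Every clause user is at distance at least 1 from all servers, so $\mathrm{OPT}\ge2$.

Points of the drawing at distance 1 are consecutive on an edge. Points at distance $\sqrt2$ both have positions congruent to $\pm1$ modulo 12, and so hold no users. Hence, every user-server distance is $0$, $1$, or at least $2$. It follows that an assignment has cost below 3 if and only if each used server holds either one user within distance 1, or two users at distance 0. In this case the cost is 2. Only a switch can hold two users.

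Suppose that such an assignment exists. Call an edge *active* if its last server holds the clause user. Every clause has an active edge. On an active positive edge, the users are successively forced one position toward the variable, so the server at position 1 is occupied by the user from position 2.

On an active negative edge, the same argument occupies the server at position 5. The user at position 4 must then use the server at its own point, and the user at position 3 must use the switch. The two users at position 2 must then occupy both servers at position 1. Finally, the two users at the variable point must occupy the first servers of both positive edges. Consequently, neither positive edge is active. Setting a variable to false exactly when its negative edge is active therefore satisfies the formula.

Conversely, take a satisfying truth assignment. For a false variable, use the configuration just described on the negative edge and at the variable point. Send the users on its positive edges one position toward their clauses. The last server of the negative edge remains empty.

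For a true variable, send the two users at the variable point to the two servers at position 1 of the negative edge. Let the switch hold the two users at its own point, and send the other users of this edge one position toward the clause. Send the users on the positive edges one position toward the variable. The last servers of both positive edges remain empty.

Every clause user can now take the last server on the edge of a true literal. The resulting cost is 2. □

## B Correctness and Performance Analysis of Stitch

We analyze the run with the correct guess. Until the proof of Theorem 1, all distances refer to the rounded instance. In the polynomial model, we set $L_0=1/\tau$ and assume that $\delta_s(L_0)\le\mathrm{OPT}$ for all $s$.

**Lemma 1** *For each strip, an assignment of its core users with cost at most $T$ can be computed in polynomial time.*

**Proof:** Let $K=O(\tau^{-2})$ be the number of sites within distance $T$ of a given site. For each site $v$ of the strip that has users, let $g_v=\max(1,\lfloor\gamma n_v/K\rfloor)$. A *label* of $v$ is a vector $(f_{vw})_w$ of non-negative multiples of $g_v$, indexed by the sites $w$ within distance $T$ of $v$, such that

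$$(1-\gamma)n_v\le\sum_w f_{vw}\le n_v.$$

Since $n_v/g_v\le2K/\gamma$, a site has at most $(2K/\gamma+1)^K$ labels, which is a constant.

A labeling is *valid at* $w$ if the servers at $w$ can together serve $f_{vw}$ users from every site $v$, at cost at most $T$. To test this, process the servers at $w$ one by one, maintaining the set of achievable vectors of served users. There are at most $(n+1)^K$ such vectors, so the test takes polynomial time.

A labeling that is valid everywhere assigns at least $\lceil(1-\gamma)n_v\rceil$ users of each site $v$. Users at the same site are interchangeable, so this gives the required assignment.

Such a labeling exists. Take an assignment of cost at most $T$, count the users that it sends from $v$ to $w$, and round this number down to a multiple of $g_v$. Site $v$ loses at most $K(g_v-1)\le\gamma n_v$ users.

To find such a labeling, sort the at most $n$ labeled sites by their vertical coordinate. The constraint at $w$ involves only sites in a rectangle of width $2W$ and height $2T$ that spans the strip. These lie within $O(h/\tau^2)$ consecutive places of the order. A dynamic program that remembers this many most recent labels can check all the constraints. Since $h=O(\tau^{-1}\log n)$, it has $n^{O(\tau^{-5}\log(1/\tau))}$ states. □

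Define

$$\beta(t)=\max\{3t/2,\ \min\{3t-5,\ t+2\}\}.$$

This function is increasing and 3-Lipschitz. It equals $3t/2$ outside the interval $(10/3,4)$. The maximum of $\beta(t)/t$ over $t>0$ is $11/7$, attained at $t=7/2$. Our bound on the delay is

$$B=\begin{cases}\beta(T)+2\tau T&\text{in the identical linear model,}\\[2pt] (3/2+\tau)T+a_{\max}/2&\text{in the linear model,}\\[2pt] \big(1/2+(1+2\tau)^d\big)T&\text{in the polynomial model.}\end{cases}$$

For a set $X$ of users, let $N(X)=\bigcup_{u\in X}N(u)$. For a set $Y$ of servers, let $c(Y)=\sum_{s\in Y}c_s$.

**Lemma 2** *The output of `Blend` has the following properties.*

1. *If $s\in N(u)$, then $D(u,s)\le2T$ and $D(u,s)+\delta_s(c_s)\le B$.*
2. *Every set $X$ of users of the region satisfies $c(N(X))\ge(1+\gamma)|X|$.*
3. *If a core user $u$ is more than $T$ to the left of $\ell$, then $\sigma(u)\in N(u)$. If it is more than $T$ to the right of $\ell$, then $\sigma'(u)\in N(u)$.*
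4. *If $\sigma=\sigma'$, then every $s\in N(u)$ equals $\sigma(u')$ for some core user $u'$ at $u$'s site.*

**Proof:** We first reduce claim 2 to showing that every core user is offered at least $1+3\gamma$ in total. The sites of $X$ contain at least $(1-\gamma)|X|$ core users, and all offers to these users come from $N(X)$. Hence, this bound implies

$$c(N(X))\ge(1+3\gamma)(1-\gamma)|X|\ge(1+\gamma)|X|.$$

Under both rules, a user with an end at $s$ is within distance $T-\delta_s(m_s)$ of $s$. Also, $\delta_s(M_s)\le T$.

*Regular rule.* Each server makes positive offers exactly to its own ends. This gives claims 3 and 4, and the distance bound in claim 1. Every end is offered at least $(1+\tau)/2$, so every core user is offered at least $1+\tau\ge1+3\gamma$. It remains to show that

$$T-\delta_s(m_s)+\delta_s(c_s)\le B. \tag{2}$$

Let $y=(m_s+M_s)/2$. Since $p_s+q_s\le2y$, we have $c_s<(1+\tau)y+1$. As $m_s\ge1$, it follows that

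$$c_s-m_s<\frac{M_s+1}{2}+\tau M_s. \tag{3}$$

In the linear model, multiplying (3) by $a_s$ and using $a_sM_s\le T$ gives (2).

In the identical linear model, $M_s\le M$, and the left side of (2) is $T+c_s-m_s$. If $M\ge1/(2\tau)$, then $1/2\le\tau T$, and (3) bounds this quantity by $(3/2+2\tau)T$. Otherwise, (3) gives $c_s-m_s<M/2+1$, and integrality gives $c_s-m_s\le\lceil M/2\rceil$. Since the pairing rule does not apply, two cases remain. If $M$ is even, the bound is $T+M/2\le3T/2$. If $M=3$ and $x\ge1/2$, the bound is $T+2=\beta(T)$.

In the polynomial model, $\delta_s$ is convex, and $\delta_s(rt)\le r^d\delta_s(t)$ for $r\ge1$ and $t\ge0$. Convexity gives $\delta_s(y)-\delta_s(m_s)\le T/2$. Let $y'=\max(y,1/\tau)$. Then $\delta_s(y')\le T$ and $c_s\le y+2\tau y'$. By convexity again,

$$\delta_s(c_s)-\delta_s(y)\le\delta_s\big((1+2\tau)y'\big)-\delta_s(y')\le\big((1+2\tau)^d-1\big)T.$$

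Adding the two bounds gives (2).

*Pairing rule.* Here $M\ge3$, and all loads are at most $M$. We begin with claim 1. A server outside the matching has capacity $m_s+(M-1)/2$ and makes offers only to its own ends. Its distances are at most $T$, and its delay is at most $T+(M-1)/2\le3T/2$.

The user of a heavy end is within distance $T-M=x$ of the end's server, and the user of a light end is within distance $T-1$. The two servers of a pair are thus within distance $2x$ of each other. The short-range server makes offers to distance at most $3x\le T$, so its delay is at most $M+3x=T+2x$. The long-range server makes offers to distance at most $\max(3x,T-1+2x)=T-1+2x\le2T$, so its delay is at most $T+1+2x$. If $M\ge5$, then $1+2x\le(5+x)/2\le T/2$. If $M=3$ and $x<1/2$, then $T+1+2x=3T-5\le\beta(T)$. Claim 1 follows.

Next, we bound the offers. A server that is not tight satisfies $p_s+q_s\le2m_s+M-2=2c_s-1$. Indeed, either one of its loads is zero, or $M_s-m_s\le M-2$. Each of its ends is therefore offered at least

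$$\frac12+\frac1{2(p_s+q_s)}\ge\frac12+\frac1{4M}.$$

Every end at a matched server is offered $\frac12+\theta\ge\frac12+\frac1{4M}$. The light end of an unmatched tight server is offered $\frac58\ge\frac12+\frac1{4M}$. The only other ends are the heavy ends of unmatched tight servers, which are offered $\frac12-\frac1{8M}$. No user has two ends of this last kind, since they would be at distinct servers and the matching is maximal. Hence, every core user is offered at least $1+\frac1{8M}>1+\tau/4=1+3\gamma$.

For claim 3, the only ends that receive no offer from their own server are the light ends of short-range servers. Suppose that the first end of $u$ is of this kind. Then $\sigma(u)$ is a $(1,M)$ server, so the user $z$ of its pair is on $\ell$ or to its right. The distance from $u$ to $z$ is at most $T-1+x<T$. Thus, $u$ is not more than $T$ to the left of $\ell$. The argument for second ends is symmetric.

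Finally, if $\sigma=\sigma'$, then no server is tight, and claim 4 follows. □

By Lemma 2(2) and Hall's theorem, the assignment $\hat\sigma_j$ of Step 3 exists. By Lemma 2(1), its cost is at most $B$. By Lemma 2(4), $\hat\sigma_j(u)=\sigma_j(u')$ for some core user $u'$ at $u$'s site.

Now consider Step 4. The sets $N(u)$ are non-empty and depend only on the site of $u$. Lemma 2(3) therefore shows that $\mu(u)\in N(u)$ for every user of the band.

**Lemma 3** *The loop of Step 4 freezes servers in at most $k$ iterations, and then stops. At its end, every frozen server is within distance $4Th$ of some server in $F_0$.*

**Proof:** Consider an iteration that does not stop. The search starts from a free user, whose default server is in $N(u)\setminus F$. Hence, at least one new server is frozen, which bounds the number of iterations.

Every reached server $s$ holds exactly $c_s$ users, since otherwise the search would give an augmenting path. Call these users the *witnesses* of $s$. A witness $u$ is free before the iteration, and satisfies $N(u)\subseteq F$ after it. Since $\mu(u)\in N(u)$, it is never free again. The witness sets of distinct servers are therefore disjoint, even across iterations.

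Let $F$ be the final frozen set. Suppose that some $s\in F$ is farther than $4Th$ from all servers in $F_0$. For $0\le i\le h$, let $Y_i$ be the set of frozen servers within distance $4Ti$ of $s$. None of them is in $F_0$, so their witnesses form a set $X_i$ with $|X_i|=c(Y_i)$.

All servers in $N(X_i)$ are frozen. By Lemma 2(1), each of them is within distance $4T$ of a member of $Y_i$. Thus, $N(X_i)\subseteq Y_{i+1}$ for $i<h$, and Lemma 2(2) gives

$$c(Y_{i+1})\ge(1+\gamma)|X_i|=(1+\gamma)\,c(Y_i).$$

Since $c(Y_0)\ge1$, we obtain $|X_h|=c(Y_h)\ge(1+\gamma)^h>n$, a contradiction. □

**Lemma 4** *The union of the bands' assignments has cost at most $B$.*

**Proof:** Consider band $j$. The servers of $F_0$ are at distance at least $W/2-2T$ from its middle line $\ell$. By Lemma 3, every frozen server is at distance at least $W/2-2T-4Th=6T$ from $\ell$.

From this band, a frozen server $s$ receives only users whose default server is $s$. They are within distance $2T$ of $s$, and hence more than $T$ from $\ell$, on the same side as $s$. It follows that $s$ receives a subset of $\hat\sigma_j^{-1}(s)$ if it is to the left of $\ell$, and a subset of $\hat\sigma_{j+1}^{-1}(s)$ if it is to the right.

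Suppose that a server $s$ receives users from one band only. If it is frozen in that band, then its users' delays are at most $B$, by the cost bound on the extended strip solutions. Otherwise, it holds at most $c_s$ users, each with $s\in N(u)$, and Lemma 2(1) gives the same bound.

Suppose now that $s$ receives users from more than one band. All of them are within distance $2T$ of $s$, and $W>4T$. They therefore come from two consecutive bands, $j-1$ and $j$, and $s$ is within distance $2T$ of the common border. Thus, $s$ is initially frozen in both bands. It lies to the right of the middle of band $j-1$, and to the left of the middle of band $j$. Both bands send it subsets of the same set $\hat\sigma_j^{-1}(s)$, so the delays are again at most $B$. □

**Proof of Theorem 1:** There are $O(1/\tau)$ guesses. For each of them, at most $n$ bands and $2n$ strips contain users. By Lemmas 1 and 3, the running time is polynomial. All comparisons involve a constant number of square roots of rationals, and can be performed exactly.

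Moving the users and servers back to their original locations adds at most $2\tau G\le2\tau T$ to each delay. By Lemma 4, the output has cost at most $B+2\tau T$. We now apply (1), which also gives $T\le2\,\mathrm{OPT}$.

1. In the normalized identical linear model, the case $\mathrm{OPT}<2$ is solved exactly. Otherwise, the cost is at most $\beta(T)+4\tau T\le\beta(\mathrm{OPT})+20\tau\,\mathrm{OPT}$. We always have $\beta(\mathrm{OPT})\le\frac{11}{7}\mathrm{OPT}$, and $\beta(\mathrm{OPT})=\frac32\mathrm{OPT}$ unless $10/3<\mathrm{OPT}<4$. Undoing the normalization turns this interval into the one stated.
2. In the linear model, the cost is at most $(3/2+3\tau)(1+4\tau)\mathrm{OPT}+a_{\max}/2$.
3. In the polynomial model, the cost is at most $\big(1/2+(1+2\tau)^d+2\tau\big)(1+4\tau)\mathrm{OPT}$.

Choosing $\tau$ sufficiently small in terms of $\varepsilon$ and $d$ proves all three claims. □
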